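\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\psd}[1]{\mathbb{S}^{#1}_+}
\newcommand{\psdF}[1]{\mathbb{S}^{#1}_{\mathbb{F},+}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Order of a Spectral Cone Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate every spectral cone in the hierarchy of $k$th order cone programs ($k$OCP), which runs from LP through SOCP to SDP. Let a closed convex cone of real symmetric $d\times d$ matrices be specified by a cone $C$ of eigenvalues. The least $k$ for which it is $k$OCP representable is the larger of two numbers: the corresponding number for $C$, and an integer read off from almost orthogonal pairs in $C\times C^*$. As a consequence, Ding and Lim's equivalence of $2$OCP with SOCP extends to all $k$: for every $d\ge k$, $k$OCP has the same expressive power as programming over the degree $k$ derivative relaxation of the $d\times d$ semidefinite cone. We also show that Schatten $p$-norms with rational $1<p<\infty$ are SOCP representable, and that the Ky Fan $k$-norm has order exactly $\max\{k,d-k\}+1$ for $k<d$.
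\end{abstract}
\maketitle

\section{Introduction}

For a convex constraint on the eigenvalues of a $d\times d$ matrix, we will find the smallest $k$ such that the constraint can be expressed in a $k$th order cone program. We call this number its \emph{order}. Ding and Lim \cite{DL} studied the hierarchy of $k$OCPs and identified the levels $1,2,d$ with LP, SOCP, SDP. The central case is their Theorem~3.3, that $2$OCP and SOCP are equivalent, one direction of which is in \cite{AM}. Fawzi \cite{Faw} for $k=3$, and Averkov \cite{Ave} in general, proved that the $k\times k$ semidefinite cone has order $k$, so all the levels are distinct.

Let $\Lambda(C)$ be the cone of real symmetric matrices whose eigenvalues lie in a permutation invariant closed convex cone $C$. The known general representations of $\Lambda(C)$, due to Ben-Tal and Nemirovski \cite[Section~4.2]{BN} and developed in \cite{SP,SS}, use $d\times d$ blocks and give $\ord\Lambda(C)\le\max\{\ord C,d\}$. Our main result, Theorem~\ref{thm:main}, replaces this bound by an equality,
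\[
\ord\Lambda(C)=\max\{\ord C,\ \cor C\}.
\]
The \emph{corner number} $\cor C\in\{1,\dots,d\}$ is defined by a condition on vectors alone. We assume no smoothness, curvature or semialgebraicity. The formula yields the following exact orders:
\begin{enumerate}[\upshape (i)]
\item\label{it:der} $k$, for the cone of matrices whose eigenvalues have nonnegative elementary symmetric functions $e_1,\dots,e_k$, whatever the size $d\ge k$;
\item $2$ or $d$, for the epigraph of $\tr f(X)$ with $f:\R\to\R$ convex, semialgebraic and not affine, according to whether or not $f'$ is quasisymmetric;
\item\label{it:sch} $2$, for the Schatten $p$-norm cone with rational $1<p<\infty$;
\item $\max\{k,d-k\}+1$, for the Ky Fan $k$-norm cone with $k<d$;
\item $\mu+1$, for the epigraph of $\sum_i w_i\lambda_i(X)$, where $\mu<d$ is the largest multiplicity among $w_1\ge\dots\ge w_d$.
\end{enumerate}
For $k=1,2,d$ the cone in \eqref{it:der} is a halfspace, a second-order cone and the semidefinite cone. So \eqref{it:der} contains the three identifications of \cite{DL} and supplies one at every intermediate level. Its order was known to lie between $k$ \cite{Sau} and $d$ \cite{SP}. The closest earlier result to \eqref{it:sch} that we know is Scheiderer's theorem \cite{Sch2} that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are SOCP representable. Schatten balls meet that hypothesis only for $p=2$.

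Our results concern the size of the blocks in an exact representation. The number of blocks comes from a compactness argument. In contrast with the explicit reduction of \cite{DL} for $k=2$, we make no claim that it is polynomial in $d$.

\subsection*{Notations}
A \emph{cone} is a nonempty closed convex cone in a finite-dimensional Euclidean space, and $K^*$ is the dual of $K$. The letter $\F$ stands for $\R$, $\mathbb{C}$ or $\mathbb{H}$. The space $\mathbb{S}^d_\F$ of Hermitian matrices has inner product $\ip{A}{B}=\operatorname{Re}\tr(AB)$ and positive semidefinite cone $\psdF{d}$. We omit $\F$ when $\F=\R$. The eigenvalues of $X$, in decreasing order, form the vector $\lambda(X)$. We put $[d]=\{1,\dots,d\}$ and $\mathbf 1=(1,\dots,1)$, and we assume $d\ge2$.

\section{Order and the corner property}

We first fix what it means to express one cone by another.

\begin{definition}
A cone $K$ is \emph{representable over} a cone $\Omega$, written $K\lhd\Omega$, if for some $N$ and some linear subspace $\mathcal L$,
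\[
K=\{x:(x,z)\in\mathcal L\text{ for some }z\in\Omega^N\}.
\]
The \emph{order} $\ord K$ is the least $k\ge1$ with $K\lhd\psd{k}$, or $\infty$ if there is none.
\end{definition}

The relation $\lhd$ is transitive, and it is inherited by products and linear preimages of $K$. Allowing an affine $\mathcal L$ would not change the order. Indeed, multiplying the constant terms by a new nonnegative variable adds only recession directions of $K$, and these lie in $K$. So $\ord K$ is the semidefinite extension degree of \cite{Ave}.

The $k$th order cone $(\psd{n})_k$ of \cite{DL} consists of the sums of positive semidefinite matrices supported on $k\times k$ principal submatrices, and a $k$OCP is a conic program over such a cone. This cone is a linear image of a power of $\psd{k}$. Conversely, $(\psd{k})^N$ is the block diagonal slice of $(\psd{Nk})_k$. Hence $\ord K\le k$ exactly when the constraint $x\in K$ can be written in a $k$OCP with auxiliary variables.

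We will obtain representations from factorizations. A function $\kappa:S\times T\to\R$ \emph{factors through} $\Omega$ if
\begin{equation}\label{eq:fac}
\kappa(s,t)=\sum_{j=1}^N\ip{a_j(s)}{b_j(t)}
\end{equation}
for some $N$ and some maps $a_j:S\to\Omega$, $b_j:T\to\Omega^*$. The maps need not be continuous. The tools in the next proposition are known. Item (iii) is a version of \cite[Proposition~3.5]{Sch1}, and local arguments of this kind underlie \cite{Sch1,Sch2}. Item (iv) is the factorization theorem of Gouveia, Parrilo and Thomas \cite{GPT}.

\begin{prop}\label{prop:basic}
Factorizations have the following properties.
\begin{enumerate}[\upshape (i)]
\item \emph{Calculus:} The functions that factor through $\Omega$ are closed under addition, substitution in each argument, and multiplication by $g(s)h(t)$ with $g,h\ge0$. If $\{S_i\}$ and $\{T_j\}$ are finite partitions of $S$ and $T$, and $\kappa$ factors on each $S_i\times T_j$, then $\kappa$ factors.
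\item \emph{Locality:} If $S,T$ are compact metric spaces and $\kappa$ factors through $\Omega$ on a product neighborhood of each point, then $\kappa$ factors through $\Omega$.
\item \emph{Positivity:} If $S,T$ are compact metric spaces, $g:S\to\R^r$ and $h:T\to\R^r$ are continuous, and $\kappa(s,t)=\ip{g(s)}{h(t)}>0$ everywhere, then $\kappa$ factors through $\R_+$.
\item \emph{Representation:} If the inner product on $K\times K^*$ factors through $\Omega$, then $K\lhd\Omega$. The converse holds for $\Omega=\psd{k}$.
\end{enumerate}
\end{prop}

\begin{proof}
\begin{enumerate}[\upshape (i)]
\item The first assertion is immediate. For the second, extend the maps on each piece by zero and add.
\item By the Lebesgue number lemma, $S$ and $T$ have finite partitions such that each $S_i\times T_j$ lies in one of the neighborhoods.
\item Fix $(s_0,t_0)$. Choose a simplex with $g(s_0)$ in its interior, so small that its vertices satisfy $\ip{v_j}{h(t_0)}>0$. Near $(s_0,t_0)$, both the barycentric coordinates $\theta_j(s)$ of $g(s)$ and the numbers $\ip{v_j}{h(t)}$ are nonnegative. Since $\kappa=\sum_j\theta_j(s)\ip{v_j}{h(t)}$, (ii) applies.
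\item Given \eqref{eq:fac}, let $\mathcal L$ consist of all $(x,z)$ with $\ip{x}{y}=\sum_j\ip{z_j}{b_j(y)}$ for every $y\in K^*$. If $(x,z)\in\mathcal L$ and $z\in\Omega^N$, then $x\in K^{**}=K$. If $x\in K$, we may take $z_j=a_j(x)$.

Conversely, let $K\lhd\psd{k}$, and let $F$ be the smallest face of $(\psd{k})^N$ containing every feasible $z$. Some feasible $z$ lies in the relative interior of $F$, and $F$ is self-dual in its span. By conic duality, each $y\in K^*$ has a $b(y)\in F$ with $\ip{x}{y}=\ip{z}{b(y)}$ for all feasible $(x,z)$. Let $a(x)$ be any $z$ that is feasible for $x$.\qedhere
\end{enumerate}
\end{proof}

Now let $C\subseteq\R^n\times\R^d$, $n\ge0$, be a cone invariant under permutations of the last $d$ coordinates. We call such a cone \emph{invariant}; its dual is invariant too. Its points are written $x=(x_0,x_1,\dots,x_d)$, where $x_0\in\R^n$ holds any extra variables, such as a bound on a norm. The \emph{spectral cone} of $C$ is
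\[
\Lambda_\F(C)\coloneqq\{(x_0,X)\in\R^n\times\mathbb{S}^d_\F:(x_0,\lambda(X))\in C\}.
\]

\begin{definition}\label{def:corner}
Let $2\le m\le d$. An invariant cone $C$ has an \emph{$m$-corner} if there are a sign $\sigma\in\{1,-1\}$ and sequences $x^\nu\in C$, $y^\nu\in C^*$ such that $\ip{x^\nu}{y^\nu}\to0$ and
\[
(x^\nu_1,\dots,x^\nu_m)-x^\nu_m\mathbf 1\to\sigma(1,0,\dots,0),\qquad
(y^\nu_1,\dots,y^\nu_m)-y^\nu_1\mathbf 1\to\sigma(0,\dots,0,1).
\]
The \emph{corner number} $\cor C$ is the largest such $m$, or $1$ if there is none.
\end{definition}

The sequences may be unbounded. Permuting coordinates shows that an $m$-corner gives an $m'$-corner for $2\le m'\le m$. The orthant $\R^d_+$ has a $d$-corner, given by its first and last unit vectors. Our main theorem says that corners are the only reason for a spectral cone to have higher order than its cone of eigenvalues.

\begin{theorem}\label{thm:main}
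Let $C$ be an invariant cone and let $m=\cor C$. Then
\begin{enumerate}[\upshape (i)]
\item $\Lambda_\F(C)\lhd C\times\psdF{m}$;
\item $\ord\Lambda_\F(C)=\max\{\ord C,\ \ord\psdF{m}\}$;
\item over the reals, $\ord\Lambda(C)=\max\{\ord C,\ m\}$.
\end{enumerate}
\end{theorem}

The proof occupies the next section.

\section{Spectral cones}

\subsection{The inner product}
Let $X$ have eigenvalues $x_1\ge\dots\ge x_d$ and let $Y$ have eigenvalues $y_1\le\dots\le y_d$. With these opposite orderings we call $x=(x_0,x_1,\dots,x_d)$ and $y=(y_0,y_1,\dots,y_d)$ \emph{sorted}. For $a,b\in[d-1]$ put
\[
\alpha_a=x_a-x_{a+1}\ge0,\qquad\beta_b=y_{b+1}-y_b\ge0.
\]
Fix for each matrix an orthonormal eigenbasis in the stated order. Let $P_a$ be the projection onto the first $a$ eigenvectors of $X$, and $Q_b$ the projection onto the first $b$ eigenvectors of $Y$. Define
\[
\Delta_{ab}\coloneqq\min\{a,b\}-\ip{P_a}{Q_b}=
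\begin{cases}\ip{P_a}{I-Q_b}&a\le b,\\ \ip{I-P_a}{Q_b}&a\ge b,\end{cases}
\]
which is nonnegative. The identity below is the classical summation by parts behind the von Neumann trace inequality. The duality statement is also well known \cite{Lew}.

\begin{lemma}
We have
\begin{equation}\label{eq:abel}
\ip{(x_0,X)}{(y_0,Y)}=\ip{x}{y}+\sum_{a,b\in[d-1]}\alpha_a\beta_b\Delta_{ab}.
\end{equation}
Moreover $\Lambda_\F(C)$ is a cone with dual $\Lambda_\F(C^*)$.
\end{lemma}

\begin{proof}
Expand $X=x_dI+\sum_a\alpha_aP_a$ and $Y=y_dI-\sum_b\beta_bQ_b$. The difference of the two sides of \eqref{eq:abel} then depends only on $x$ and $y$. It vanishes when the two eigenbases coincide, so it always vanishes.

By \eqref{eq:abel}, $\Lambda_\F(C)\subseteq\Lambda_\F(C^*)^*$. Testing $(x_0,X)$ against those $(y_0,Y)$ with $Y$ diagonal in an eigenbasis of $X$ gives the reverse inclusion. The same holds with $C$ and $C^*$ exchanged.
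\end{proof}

\subsection{Upper bound}
The term of \eqref{eq:abel} indexed by $(a,b)$ pairs two projections whose ranks add up to $d-|a-b|$. By the next lemma, it needs only blocks of size $|a-b|+2$.

\begin{lemma}\label{lem:rank}
Let $r,s\ge1$ and $\ell=d-r-s\ge0$. Let $S,T\subseteq\psdF{d}$ be compact sets of matrices of rank exactly $r$ and exactly $s$ respectively. Then $\ip{A}{B}$ factors through $\psdF{\ell+2}$ on $S\times T$.
\end{lemma}

\begin{proof}
By locality it suffices to work near a point $(A_0,B_0)$. If $\ip{A_0}{B_0}>0$, Proposition~\ref{prop:basic}(iii) applies. Otherwise the ranges of $A_0$ and $B_0$ are orthogonal. In a suitable orthonormal basis, $A_0$ is then supported on the leading $r\times r$ block and $B_0$ on the trailing $s\times s$ block. For nearby $A\in S$ and $B\in T$, the corresponding blocks $F$ and $E$ are positive definite. Their Schur complements vanish by the rank assumption, so
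\[
A=GFG^*,\quad G=\begin{bmatrix}I_r\\G_2\\G_3\end{bmatrix},\qquad
B=HEH^*,\quad H=\begin{bmatrix}H_1\\H_2\\I_s\end{bmatrix},
\]
with row blocks of sizes $r,\ell,s$.

For $A$ close enough to $A_0$, the block $F$ stays in a fixed simplex with positive definite vertices. Splitting the vertices into rank one matrices gives $F=\sum_i\theta_i(A)u_iu_i^*$, with $\theta_i\ge0$ and finitely many \emph{fixed} vectors $u_i$. Likewise $E=\sum_j\theta'_j(B)v_jv_j^*$. Hence
\[
\ip{A}{B}=\sum_{i,j}\theta_i(A)\theta'_j(B)\,|(Hv_j)^*(Gu_i)|^2.
\]
For fixed $u$ and $v$ we have $(Hv)^*(Gu)=\zeta^*\xi$, where
\[
\xi=\begin{bmatrix}1\\G_2u\\v^*G_3u\end{bmatrix}\in\F^{\ell+2},\qquad
\zeta=\begin{bmatrix}u^*H_1v\\H_2v\\1\end{bmatrix}\in\F^{\ell+2}.
\]
Here $\xi$ depends only on $A$, $\zeta$ depends only on $B$, and $|\zeta^*\xi|^2=\ip{\xi\xi^*}{\zeta\zeta^*}$.
\end{proof}

Call a pair $(a,b)$ \emph{short} if $|a-b|+2\le\cor C$, and \emph{long} otherwise. We will absorb each long term of \eqref{eq:abel} into a term that dominates it. The absence of large corners provides the domination.

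\begin{lemma}\label{lem:dom}
There is $M\ge1$ such that, for all sorted $x\in C$, $y\in C^*$ and every long pair $(a,b)$, at least one of the following holds:
\begin{enumerate}[\upshape (a)]
\item $\alpha_a\le M\alpha_c$ for some $c\ne a$ with $\min\{a,b\}\le c\le\max\{a,b\}$;
\item $\beta_b\le M\beta_c$ for some $c\ne b$ with $\min\{a,b\}\le c\le\max\{a,b\}$;
\item $\alpha_a\beta_b\le M\ip{x}{y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not. Then for one long pair $(a,b)$, all three fail at points $x^\nu,y^\nu$ with constants $M_\nu\to\infty$. The failure of (c) gives $\alpha_a\beta_b>0$, so we may scale $x^\nu$ and $y^\nu$ to have $\alpha_a=\beta_b=1$. Then $\ip{x^\nu}{y^\nu}\to0$, and the gaps $\alpha_c$ in (a) and $\beta_c$ in (b) tend to $0$.

If $a\le b$, the coordinates $a,a+1,\dots,b+1$ form a corner with $\sigma=1$. If $a>b$, the coordinates $a+1,a,\dots,b$, in this order, form a corner with $\sigma=-1$. Its size is $|a-b|+2>\cor C$, a contradiction.
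\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:basic}(iv), it suffices to factor \eqref{eq:abel} through $\Omega=C\times\psdF{m}$. Any function that factors through $C$, through $\R_+$, or through $\psdF{j}$ with $j\le m$ also factors through $\Omega$. So $\ip{x}{y}$ factors, and by Lemma~\ref{lem:rank} so does each short term.

Partition the sorted points of $C$ according to which of the inequalities $\alpha_a\le M\alpha_c$ hold, for $a,c\in[d-1]$. Partition the sorted points of $C^*$ in the same way using the $\beta_b$. By Proposition~\ref{prop:basic}(i), we may restrict $x$ and $y$ to nonempty classes $S$ and $T$. For each pair, alternative (a) of Lemma~\ref{lem:dom} now holds everywhere or nowhere, with a fixed $c$. The same is true of (b).

Start from a long pair $(a,b)$. If (a) holds, move to $(c,b)$. Otherwise, if (b) holds, move to $(a,c)$. Repeat until the pair is short or neither move is available. Each move decreases $|a-b|$, so there are at most $d-2$ moves. Put $L=M^d$. The final pair $(a',b')$ satisfies $a\le a'\le b'\le b$ or $a\ge a'\ge b'\ge b$, and one of the following holds on all of $S\times T$:
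\begin{enumerate}[\upshape (1)]
\item $(a',b')$ is long, so (c) holds for it and $\alpha_a\beta_b\le L\ip{x}{y}$;
\item $(a',b')$ is short, $\alpha_a\le L\alpha_{a'}$ and $\beta_b\le L\beta_{b'}$.
\end{enumerate}
Define the \emph{partner} of the long term to be $\ip{x}{y}$ in case (1), and $\alpha_{a'}\beta_{b'}\Delta_{a'b'}$ in case (2). Let $\eta=d^{-2}$. There are fewer than $d^2$ long terms. If we group each with $\eta$ times its partner, what remains of \eqref{eq:abel} is a nonnegative combination of $\ip{x}{y}$ and the short terms. It therefore suffices to factor each group.

\emph{Case (1).} The group is
\[
\alpha_a\beta_b\Delta_{ab}+\eta\ip{x}{y}
=\alpha_a\beta_b\Bigl(\Delta_{ab}+\frac{\eta}{L}\Bigr)+\eta\Bigl(\ip{x}{y}-\frac{\alpha_a\beta_b}{L}\Bigr).
\]
The first summand factors through $\R_+$, by Proposition~\ref{prop:basic}(iii) applied on two compact sets of projections.

For the second, let $\Pi=\{x:\ell_j(x)\ge0\text{ for all }j\}$ be the polyhedral cone given by the linear inequalities defining $S$, including the sorting inequalities, with the strict ones made weak. Adding a small positive multiple of a point of $S$ to a point of $C\cap\Pi$ gives a point of $S$. So $S$ is dense in $C\cap\Pi$, and for each $y\in T$ the linear functional $x\mapsto\ip{x}{y}-\alpha_a\beta_b/L$ belongs to $(C\cap\Pi)^*$.

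Averaging over permutations shows that the relative interior of $C$ contains a point with $x_1=\dots=x_d$, and every such point lies in $\Pi$. When a polyhedral cone $\Pi$ meets the relative interior of $C$, we have $(C\cap\Pi)^*=C^*+\Pi^*$ \cite[Theorem~20.1]{Roc}. Thus
\[
\ip{x}{y}-\frac{\alpha_a\beta_b}{L}=\ip{x}{\psi(y)}+\sum_j\ell_j(x)\theta_j(y)
\]
with $\psi(y)\in C^*$ and $\theta_j(y)\ge0$. This is a factorization through $\Omega$.

\emph{Case (2).} If $a\le a'\le b'\le b$, put
\[
A=\alpha_aP_a,\quad A'=\alpha_{a'}P_{a'},\quad B=\beta_b(I-Q_b),\quad B'=\beta_{b'}(I-Q_{b'}).
\]
For the opposite ordering, replace each of these four projections by its complement. Either way $0\preceq A\preceq LA'$ and $0\preceq B\preceq LB'$. With $\epsilon=\eta/(5L)$, the group is
\begin{multline*}
\ip{A}{B}+\eta\ip{A'}{B'}=\ip{A+\epsilon A'}{B+\epsilon B'}+\epsilon\ip{2LA'-A}{B'}\\
+\epsilon\ip{A'}{2LB'-B}+(\eta-\epsilon^2-4\epsilon L)\ip{A'}{B'}.
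\end{multline*}
All four coefficients are nonnegative. Let $r$ and $s$ be the ranks of the projections in $A'$ and $B'$, so that $d-r-s=|a'-b'|$. Each first argument on the right lies between $\epsilon A'$ and $2LA'$. It is therefore $\alpha_{a'}$ times a matrix of rank $r$ with nonzero eigenvalues in $[\epsilon,2L]$, and such matrices form a compact set. The same holds for the second arguments, with $\beta_{b'}$ and $s$. By Lemma~\ref{lem:rank}, all four terms factor with blocks of size $|a'-b'|+2\le m$.
\end{proof}

\subsection{Lower bound}
A corner produces a copy of $\psdF{m}$ only in the limit. We pass to that limit with the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:limit}
Let $\kappa_\nu:S\times T\to\R$ be uniformly bounded functions converging pointwise to $\kappa$. If all $\kappa_\nu$ factor through $\psd{k}$ with the same number $N$ of terms, then $\kappa$ factors through $\psd{k}$.
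\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Part (i) gives the upper bound in (ii). Conversely, let $k=\ord\Lambda_\F(C)<\infty$. The diagonal slice of $\Lambda_\F(C)$ is $C$, so $\ord C\le k$. It remains to show that $\ord\psdF{m}\le k$, and we may assume $m\ge2$.

Take an $m$-corner $x^\nu,y^\nu$. For unitary $m\times m$ matrices $U,V$ over $\F$, put
\[
X_\nu(U)=\diag\bigl(U\diag(x^\nu_1,\dots,x^\nu_m)U^*,\ x^\nu_{m+1},\dots,x^\nu_d\bigr),
\]
and define $Y_\nu(V)$ from $y^\nu$ in the same way. Let $\kappa_\nu(U,V)$ be the inner product of $(x^\nu_0,X_\nu(U))\in\Lambda_\F(C)$ and $(y^\nu_0,Y_\nu(V))\in\Lambda_\F(C^*)$. By Proposition~\ref{prop:basic}(iv), these functions factor through $\psd{k}$ with a number of terms independent of $\nu$.

Let $D_\nu=\diag(x^\nu_1,\dots,x^\nu_m)-x^\nu_mI$ and $E_\nu=\diag(y^\nu_1,\dots,y^\nu_m)-y^\nu_1I$. Conjugation fixes the identity and preserves traces, so
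\begin{equation}\label{eq:limit}
\kappa_\nu(U,V)=\ip{x^\nu}{y^\nu}+\ip{UD_\nu U^*}{VE_\nu V^*}-\ip{D_\nu}{E_\nu}\longrightarrow\ip{uu^*}{vv^*}
\end{equation}
uniformly, where $u$ is the first column of $U$ and $v$ is the last column of $V$. By Lemma~\ref{lem:limit}, $\ip{uu^*}{vv^*}$ factors through $\psd{k}$ on pairs of unit vectors in $\F^m$. Spectral decomposition extends this to the inner product on $\psdF{m}\times\psdF{m}$. Hence $\psdF{m}\lhd\psd{k}$, which proves (ii).

Part (iii) follows from (ii) and Averkov's theorem that $\ord\psd{m}=m$ \cite[Corollary~6]{Ave}.
\end{proof}

\section{Derivative cones}

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$. For $0\le k\le d$ put
\[
\Gamma^d_k\coloneqq\{x\in\R^d:e_1(x)\ge0,\dots,e_k(x)\ge0\}.
\]
By \cite{Gar,Ren}, this is a cone. Its interior is given by the strict inequalities, and is the connected component of $\{e_k\ne0\}$ containing $\mathbf 1$. The cone $\Lambda(\Gamma^d_k)$ is the derivative relaxation of $\psd{d}$ of degree $k$. In particular,
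\[
\Lambda(\Gamma^d_1)=\{X:\tr X\ge0\},\qquad\Lambda(\Gamma^d_2)=\{X:\|X\|_F\le\tr X\},\qquad\Lambda(\Gamma^d_d)=\psd{d}.
\]
The middle cone is linearly isomorphic to the second-order cone of dimension $\binom{d+1}{2}$. So the case $k=2$, $\F=\R$ of the next theorem is the equivalence of SOCP and $2$OCP.

\begin{theorem}\label{thm:der}
For $1\le k\le d$, each of $\Lambda_\F(\Gamma^d_k)$ and $\psdF{k}$ is representable over the other. In particular $\ord\Lambda(\Gamma^d_k)=k$, and conic programs over powers of $\Lambda(\Gamma^d_k)$ can be cast as $k$OCPs and conversely.
\end{theorem}

The proof rests on two lemmas. The first applies to any invariant cone with algebraic boundary.

\begin{lemma}\label{lem:degree}
Let $C$ be an invariant cone with nonempty interior. If a polynomial $p$ of degree $k\ge1$ vanishes on the boundary of $C$, then $\cor C\le k$.
\end{lemma}

\begin{proof}
Take an $m$-corner. After a sufficiently small perturbation of each $x^\nu$ within $C$, we may assume $p(x^\nu)\ne0$. For $i,j\in[m]$, let $x^{\nu,i}$ be $x^\nu$ with coordinates $1$ and $i$ exchanged, and let $y^{\nu,j}$ be $y^\nu$ with coordinates $m$ and $j$ exchanged. Define $T_\nu z=\sum_iz_ix^{\nu,i}$ for $z\in\R^m$. Taking permutation matrices in \eqref{eq:limit} shows that
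\[
\ip{T_\nu z}{y^{\nu,j}}\to z_j.
\]
The polynomials $p\circ T_\nu$ are nonzero and have degree at most $k$. After normalizing their coefficients and passing to a subsequence, they converge to a polynomial $q\ne0$ of degree at most $k$.

Let $z\ge0$ with $z_j=0$, and let $z'$ be $z$ with its $j$th entry replaced by $-\epsilon<0$. Then $T_\nu z\in C$, while $T_\nu z'\notin C$ for large $\nu$. So $p\circ T_\nu$ has a zero on the segment $[z,z']$, and hence so does $q$. Letting $\epsilon\to0$ gives $q(z)=0$. Thus $q$ vanishes on every facet of $\R^m_+$. It is therefore divisible by $z_1\cdots z_m$, and $m\le k$.
\end{proof}

The second lemma is proved in the Appendix.

\begin{lemma}\label{lem:esym}
For $1\le k\le d$ we have $\ord\Gamma^d_k\le\min\{k,2\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
Lemma~\ref{lem:degree} with $p=e_k$ gives $\cor\Gamma^d_k\le k$, and Lemma~\ref{lem:esym} gives $\Gamma^d_k\lhd\psdF{k}$. By Theorem~\ref{thm:main}(i), $\Lambda_\F(\Gamma^d_k)\lhd\psdF{k}$. The other direction is an observation of Saunderson \cite[Section~2.1.4]{Sau}: for $Z\in\mathbb{S}^k_\F$, the matrix $\diag(Z,0)$ lies in $\Lambda_\F(\Gamma^d_k)$ exactly when $Z\succeq0$.
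\end{proof}

The degree $k$ derivative relaxation of a spectrahedral cone is a linear preimage of some $\Lambda(\Gamma^d_k)$ \cite[Proposition~4]{SP}. So it too has order at most $k$, however large the defining matrices are.

\section{Trace function cones}

Let $f:\R\to\R$ be convex and not affine, with right derivative $\phi$ and Fenchel conjugate $f^*$. Define the invariant cone
\[
C_f\coloneqq\operatorname{cl}\Bigl\{(r,t,x)\in\R^2\times\R^d:r>0,\ r\sum\nolimits_if(x_i/r)\le t\Bigr\}.
\]
The slice $r=1$ of $\Lambda(C_f)$ is the epigraph of $\tr f(X)$. Semidefinite representations of this epigraph are given in \cite{BN,Sag}. We call $\phi$ \emph{quasisymmetric} if there is a constant $H$ such that
\begin{equation}\label{eq:qs}
|a_3-a_2|\le|a_1-a_2|\quad\Longrightarrow\quad|\phi(a_3)-\phi(a_2)|\le H|\phi(a_1)-\phi(a_2)|.
\end{equation}
Since $\phi$ is monotone, this is the condition of Beurling and Ahlfors \cite{BA} that its increments over adjacent intervals of equal length be comparable.

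\begin{theorem}\label{thm:trace}
We have $\cor C_f=2$ if $\phi$ is quasisymmetric, and $\cor C_f=d$ otherwise. If $f$ is semialgebraic, then $\ord\Lambda_\F(C_f)=2$ in the first case and $\ord\Lambda(C_f)=d$ in the second.
\end{theorem}

\begin{proof}
For $a\in\R^d$ and $b_i=\phi(a_i)$, the points
\begin{equation}\label{eq:pair}
\Bigl(1,\sum\nolimits_if(a_i),a\Bigr)\in C_f,\qquad\Bigl(\sum\nolimits_if^*(b_i),1,-b\Bigr)\in C_f^*
\end{equation}
are orthogonal. Choosing $\phi(a_1)\ne\phi(a_2)$ and rescaling gives a $2$-corner.

Suppose \eqref{eq:qs} holds. As $\phi$ is right continuous, \eqref{eq:qs} makes it continuous, so $f$ is differentiable. Assume there is a $3$-corner $(r,t,x)\in C_f$, $(u,w,y)\in C_f^*$, where we suppress the index $\nu$. We have $r,w\ge0$. By adding small multiples of a pair \eqref{eq:pair}, we may assume $r,w>0$. Put $a_i=x_i/r$ and $b_i=-y_i/w$. Then $t\ge r\sum_if(a_i)$ and $u\ge w\sum_if^*(b_i)$, so
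\[
rw\sum\nolimits_i\bigl(f(a_i)+f^*(b_i)-a_ib_i\bigr)\le ru+tw+\ip{x}{y}\le\epsilon^2
\]
for a positive sequence $\epsilon\to0$. Each summand is nonnegative.

The Br{\o}ndsted--Rockafellar theorem \cite{BR} states that if $f(a)+f^*(b)-ab\le\gamma\gamma'$ with $\gamma,\gamma'>0$, then some $a'$ satisfies $|a'-a|\le\gamma$ and $|\phi(a')-b|\le\gamma'$. We obtain points $a_i'$ with $r|a_i'-a_i|\le\epsilon$ and $w|\phi(a_i')-b_i|\le\epsilon$. The corner conditions become
\[
r|a_1'-a_2'|\to1,\quad r|a_3'-a_2'|\to0,\quad w|\phi(a_1')-\phi(a_2')|\to0,\quad w|\phi(a_3')-\phi(a_2')|\to1.
\]
These contradict \eqref{eq:qs}, so $\cor C_f=2$.

Now suppose \eqref{eq:qs} fails for every $H$. For each $\nu\ge1$, take $a_1,a_2,a_3$ violating it with $H=(1+\nu)^\nu$. By monotonicity, $a_2$ lies strictly between $a_1$ and $a_3$. For $0\le j\le\nu$ put
\[
c_j=a_2+\frac{j}{\nu}(a_3-a_2),\qquad h_j=|\phi(c_j)-\phi(a_1)|.
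\]
Since $h_\nu>(1+\nu)^\nu h_0$, some $j$ has $h_{j+1}>(1+\nu)h_j$. For this $j$,
\[
|c_{j+1}-c_j|\le\frac{|a_1-c_j|}{\nu},\qquad|\phi(a_1)-\phi(c_j)|<\frac{|\phi(c_{j+1})-\phi(c_j)|}{\nu}.
\]
Form the pair \eqref{eq:pair} from the vector $(a_1,c_j,\dots,c_j,c_{j+1})\in\R^d$. Divide its first point by $|a_1-c_j|$ and its second by $|\phi(c_{j+1})-\phi(c_j)|$. Along a subsequence on which $\sigma=\operatorname{sign}(a_1-a_3)$ is constant, this is a $d$-corner.

Finally let $f$ be semialgebraic. Scheiderer proved that closed convex semialgebraic subsets of the plane are SOCP representable, and that SOCP representability passes to conic hulls and to dual cones \cite[Theorem~0.1, Propositions~1.6 and 1.7]{Sch1}. The first statement applies to the epigraph of $f$, and so gives a representation of the epigraph $E$ of $\sum_if(x_i)$. As $C_f$ is the double dual of the conic hull of $\{1\}\times E$, we get $\ord C_f\le2$. The cone $\psdF{2}$ is a second-order cone and has order $2$. Theorem~\ref{thm:main} now gives both values.
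\end{proof}

Every convex polynomial that is not affine falls in the first case. Indeed, $\int_{-1}^0|g|$ and $\int_0^1|g|$ are equivalent norms on polynomials $g$ of bounded degree, and we may take $g(s)=f''(a+hs)$. The Huber function and $\sqrt{1+a^2}$ fall in the second case, as one sees from $(a_1,a_2,a_3)=(2h,h,0)$ with $h\to\infty$.

\section{Norm cones}

The cones $\{(t,X):\|X\|\le t\}$ of the Schatten and Ky Fan norms are among the examples in \cite[Section~7]{DL}. We can now find their orders.

\begin{theorem}
For rational $p$ with $1<p<\infty$, the Schatten $p$-norm cone in $\R\times\mathbb{S}^d_\F$ has order $2$.
\end{theorem}

\begin{proof}
Let $f(a)=|a|^p$, which is semialgebraic. The ratio $(\phi(a+1)-\phi(a))/(\phi(a)-\phi(a-1))$ is continuous and positive, and tends to $1$ as $|a|\to\infty$. By homogeneity, $\phi$ is quasisymmetric. Here
\[
C_f=\Bigl\{(r,t,x):r,t\ge0,\ \sum\nolimits_i|x_i|^p\le r^{p-1}t\Bigr\},
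\]
so the norm cone is the slice $r=t$ of $\Lambda_\F(C_f)$. Its order is at most $2$ by Theorem~\ref{thm:trace}. The order is not $1$, because the diagonal slice is not polyhedral.
\end{proof}

SOCP representability extends to rectangular matrices $X$, since the Hermitian matrix $\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$ has Schatten $p$-norm $2^{1/p}\|X\|_p$.

For Ky Fan norms the cone of eigenvalues is polyhedral, and corners can then be found without limits.

\begin{lemma}\label{lem:poly}
If a polyhedral invariant cone has an $m$-corner, then it has one given by constant sequences.
\end{lemma}

\begin{proof}
Pass to a subsequence on which $x^\nu_1,\dots,x^\nu_m$ are ordered in a fixed way. The points of $C$ satisfying the corresponding weak inequalities form a finitely generated cone, on which no difference $x_i-x_j$ with $i,j\in[m]$ changes sign. Write $x^\nu$ as a nonnegative combination of its generators. Since $\sigma(x^\nu_1-x^\nu_m)\to1$, along a further subsequence some generator $g$ with $\sigma(g_1-g_m)>0$ has coefficient at least a fixed $c>0$. For $2\le i\le m$ we then have $c|g_i-g_m|\le|x^\nu_i-x^\nu_m|\to0$, so $g_i=g_m$.

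The same argument for $y^\nu$ gives $h\in C^*$, with coefficient at least $c'>0$, such that $h_1=\dots=h_{m-1}$ and $\sigma(h_m-h_1)>0$. Finally $0\le cc'\ip{g}{h}\le\ip{x^\nu}{y^\nu}\to0$. Positive multiples of $g$ and $h$ form the required corner.
\end{proof}

Let $Z\subseteq\R^d$ be a permutation invariant polytope, and let $C_Z=\{(t,x):\max_{z\in Z}\ip{x}{z}\le t\}$. Its dual is $\{(u,-uz):u\ge0,\ z\in Z\}$. By Theorem~\ref{thm:main}, $\ord\Lambda(C_Z)=\cor C_Z$. By Lemma~\ref{lem:poly}, $C_Z$ has an $m$-corner exactly when there are a sign $\sigma$, a vector $x$, and a maximizer $z\in Z$ of $\ip{x}{\cdot}$ with
\begin{equation}\label{eq:polycorner}
\sigma x_1>\sigma x_2=\dots=\sigma x_m,\qquad\sigma z_1=\dots=\sigma z_{m-1}>\sigma z_m.
\end{equation}

\begin{theorem}
The following hold in $\R\times\mathbb{S}^d$.
\begin{enumerate}[\upshape (i)]
\item The Ky Fan $k$-norm cone has order $\max\{k,d-k\}+1$ for $1\le k<d$, and order $d$ for $k=d$.
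\item Let $w_1\ge\dots\ge w_d$, and let $\mu<d$ be the largest multiplicity of an entry of $w$. The epigraph of $\sum_iw_i\lambda_i(X)$ has order $\mu+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $Z=\{z:\|z\|_\infty\le1,\ \|z\|_1\le k\}$. As $Z=-Z$, we may take $\sigma=1$. Let $j=\min\{k,d-1\}$. The vector $x=(1,0,\dots,0)$, with $z$ consisting of $j$ ones followed by zeros, satisfies \eqref{eq:polycorner} for $m=j+1$. If $k<d$, the vector $x=(1,-1,\dots,-1)$, with $z$ consisting of $d-k$ zeros followed by $k$ entries $-1$, satisfies it for $m=d-k+1$. This gives the lower bounds.

For the upper bound, let \eqref{eq:polycorner} hold with $3\le m\le d$, and put $\zeta=z_1=z_2$. There is a Lagrange multiplier $\theta\ge0$ with $\theta(k-\|z\|_1)=0$ such that each $z_i$ maximizes $x_is-\theta|s|$ over $s\in[-1,1]$. If $0<|\zeta|<1$, then $x_1=x_2=\theta\operatorname{sign}\zeta$, which is excluded. If $|\zeta|=1$, then $m-1\le k$. If $\zeta=0$, then $|x_1|,|x_2|\le\theta$, so $\theta>0$ and $k=\|z\|_1\le d-m+1$.

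(ii) Here $Z$ is the convex hull of the permutations of $w$. Replacing $Z$ by $-Z$ reverses $\sigma$ and preserves $\mu$. By the rearrangement inequality, a permutation $v$ of $w$ maximizes $\ip{x}{\cdot}$ exactly when $x_i>x_j$ implies $v_i\ge v_j$.

Let \eqref{eq:polycorner} hold with $m\ge3$; we may take $\sigma=1$. All maximizing permutations have the same multiset of entries on the positions $\{i:x_i=x_2\}$. If $\zeta$ is the largest of these entries, they all satisfy $v_1\ge\zeta\ge v_2,\dots,v_m$. Write $z$ as a convex combination of them with positive weights. Since $z_1=\dots=z_{m-1}$, each $v$ that occurs has $v_1=\dots=v_{m-1}=\zeta$. Thus $m-1\le\mu$.

Conversely, let $\zeta$ have multiplicity $\mu$. After replacing $Z$ by $-Z$ if necessary, $w$ has an entry $\zeta'<\zeta$. Let $z$ be a permutation of $w$ that begins with $\mu$ copies of $\zeta$ followed by $\zeta'$. Put $x_i=1$ if $i=1$ or $z_i>\zeta$, and $x_i=0$ otherwise. Then $z$ is a maximizer, and \eqref{eq:polycorner} holds with $m=\mu+1$.
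\end{proof}

For example, the largest eigenvalue, the operator norm and the nuclear norm all have order $d$. For even $d$, the sum of the largest $d/2$ eigenvalues has order $d/2+1$. A sum of eigenvalues with strictly decreasing weights is SOCP representable in every dimension.

\section{Appendix}

Two lemmas remain to be proved. The first extends the lower semicontinuity of positive semidefinite rank \cite[Section~2.4]{FGPRT} to arbitrary index sets, using a rescaling of the kind introduced in \cite{BDP}.

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $R$ bound all $\kappa_\nu$. Consider one term $\ip{A_s}{B_t}$ in the factorization of one $\kappa_\nu$; its values lie in $[0,R]$. We claim that it can be rewritten with $\tr A_s\le k$ and $\tr B_t\le R$ for all $s,t$. This is clear if the term is identically zero.

Otherwise, write it with positive semidefinite matrices of the least possible size $k'\le k$. Neither family has a common null vector, since compressing both families to its orthogonal complement would reduce the size. So the convex hull of each family contains a positive definite matrix, and the bound $R$ shows that $\{A_s\}$ is bounded. Let $A_*\succ0$ maximize the determinant on its closed convex hull. Replacing $A_s$ by $A_*^{-1/2}A_sA_*^{-1/2}$ and $B_t$ by $A_*^{1/2}B_tA_*^{1/2}$, we may assume $A_*=I$. First order optimality gives $\tr(A_s-I)\le0$, and $\tr B_t=\ip{A_*}{B_t}\le R$. Padding with zeros proves the claim.

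All the maps in the factorizations now take values in one compact subset of $\psd{k}$. By Tychonoff's theorem, the sequence of $2N$-tuples of maps has a cluster point in the topology of pointwise convergence. This cluster point is a factorization of $\kappa$.
\end{proof}

The second proof uses a recursion for quotients of elementary symmetric polynomials that goes back to Marcus and Lopes \cite{ML}. Br\"and\'en \cite{Bra} used this recursion to show that $\Gamma^d_k$ is spectrahedral.

\begin{proof}[Proof of Lemma~\ref{lem:esym}]
Put $q_k=e_k/e_{k-1}$. We first check that, for $1\le k\le d$ and $z\in\R^{d-1}$,
\begin{equation}\label{eq:fiber}
(z,u)\in\interior\Gamma^d_k\iff z\in\interior\Gamma^{d-1}_{k-1}\ \text{ and }\ u+q_k(z)>0.
\end{equation}
We have $e_j(z,u)=e_j(z)+ue_{j-1}(z)$. If the left side holds, then $(z,u')\in\Gamma^d_k$ for all $u'\ge u$, because $\R^d_+\subseteq\Gamma^d_k$. Letting $u'\to\infty$ gives $z\in\Gamma^{d-1}_{k-1}$. The same is true of nearby points, so $z$ is interior, and $e_k(z,u)>0$ gives the inequality. If the right side holds, then $e_k(z,u')>0$ for all $u'\ge u$, and $(z,u')\in\interior\Gamma^d_k$ for large $u'$. Connectedness gives the left side.

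The cone $\Gamma^d_1$ is a halfspace. Let $k\ge2$, and write $x_{-i}$ for $x$ with its $i$th entry deleted. We claim that $x\in\Gamma^d_k$ exactly when there are $v,w\in\R^d$ with
\begin{equation}\label{eq:system}
\sum_iw_i\ge0,\qquad(x_{-i},-v_i)\in\Gamma^d_{k-1},\qquad
\begin{bmatrix}x_i-w_i&w_i\\w_i&v_i-w_i\end{bmatrix}\succeq0\qquad(i\in[d]).
\end{equation}
The lemma follows from this claim by induction on $k$.

Consider first the strict version of \eqref{eq:system}. By \eqref{eq:fiber}, its middle condition says that $x_{-i}\in\interior\Gamma^{d-1}_{k-2}$ and $v_i<r_i\coloneqq q_{k-1}(x_{-i})$. The matrix is positive definite exactly when $x_i+v_i>0$ and $w_i<x_iv_i/(x_i+v_i)$. The last expression is continuous and nondecreasing in $v_i>-x_i$. So the strict system is solvable exactly when
\[
x_{-i}\in\interior\Gamma^{d-1}_{k-2}\ \text{ and }\ x_i+r_i>0\quad(i\in[d]),\qquad\sum_i\frac{x_ir_i}{x_i+r_i}>0.
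\]
By \eqref{eq:fiber}, the first two conditions say that $x\in\interior\Gamma^d_{k-1}$. The sum equals
\[
\sum_i\frac{x_ie_{k-1}(x_{-i})}{e_{k-1}(x)}=kq_k(x).
\]
Hence the strict system is solvable exactly for $x\in\interior\Gamma^d_k$.

Adding a small positive multiple of a strict solution to any solution gives a strict solution. So every $x$ for which \eqref{eq:system} is solvable lies in $\Gamma^d_k$. Also, \eqref{eq:system} implies $-x_i\le v_i\le e_1(x_{-i})$ and $-e_1(x_{-i})\le w_i\le x_i$. Thus $v$ and $w$ stay bounded when $x$ does, and the set of such $x$ is closed. It contains $\interior\Gamma^d_k$, so it equals $\Gamma^d_k$.
\end{proof}

\end{document}
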